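# Regression Discontinuity in Contests among Conditionally I.I.D. Rivals: A Necessary and Sufficient Margin Condition for Local Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression discontinuity designs that treat the top scorers in contests of bounded size. Contestants are i.i.d. given an arbitrary unobserved state, but may otherwise manipulate their scores with any precision and in either direction. Weight contests exponentially in the margin between the last winner and the first loser, with bandwidth $h$, and let $\mu_h$ be the weighted mean margin divided by $h$. The symmetrized Kullback–Leibler divergence between these winners and losers, over all observed and unobserved characteristics, is at most $2(1-\mu_h)$, with equality for two contestants. Their total variation distance vanishes as $h\to0$ if and only if $\mu_h\to1$. A bounded margin density identifies the effect on bounded outcomes, whereas identification can fail when the density diverges at any power rate. For a constant effect and bounded outcomes, we give a finite-sample confidence set that is valid without smoothness and shrinks at the usual rate in smooth designs.

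*Keywords:* Regression Discontinuity Design; Manipulation; Contests; Diagnostic Test

---

A regression discontinuity (RD) design is credible when units on the two sides of the cutoff are alike in what the researcher cannot see. The usual evidence is the density of the running variable. Ishihara and Sawada (2020) show that a continuous density implies identification when precise manipulation is one-sided. They also show why the evidence fails under two-sided incentives: bunches or notches on opposite sides of the cutoff can cancel.

Two-sided incentives are unavoidable in auctions, grant competitions, and admissions under a quota. There the cutoff is a rival's score, and the rivals push the margin in opposite directions. Each close winner also comes with an equally close loser, so their running variable has a symmetric density and the density test cannot reject. One may argue that the cutoff was unknown in advance, but contestants can forecast it and aim at it.

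In this study, we show that the distribution of the margin settles whether such a design is locally randomized. We assume that contests have bounded size and that contestants are i.i.d. given an unobserved state of their contest. Manipulation need not be one-sided, imprecise, or optimal, and nothing is assumed to be continuous.

For example, suppose that two applicants compete for one grant. Each may retake a test, bribe a grader, or aim at last year's winning score, but neither reacts to the other's result. Let $\Delta$ be the winning margin. Give a contest the weight $e^{-\Delta/h}$ and compute
$$
\mu_h=\frac{E[(\Delta/h)\,e^{-\Delta/h}]}{E[e^{-\Delta/h}]}. \tag{1}
$$
Under these weights, we prove that
$$
\mathrm{KL}(\text{winners}\,\|\,\text{losers})+\mathrm{KL}(\text{losers}\,\|\,\text{winners})=2(1-\mu_h).
$$
The left side compares everything about the applicants, including their potential outcomes and manipulations. The right side uses margins alone. Thus the *amount of selection on unobservables is point identified*. With more contestants, the left side is at most the right side.

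This identity leads to an exact diagnostic. For any bounded contest size, the weighted winners and losers become indistinguishable as $h\to0$ if and only if $\mu_h\to1$. In particular, a bounded margin density suffices for identification with bounded outcomes. The relevant question about the density in a contest is whether it is *finite* at the cutoff.

## 1. Related literature and contributions

We contribute to three strands of the literature.

First, we contribute to the link between diagnostics and identification. Hahn, Todd, and van der Klaauw (2001) identify the effect from continuous mean potential outcomes. Lee (2008) derives that continuity from a continuous score density for each latent type. McCrary (2008) tests the continuity of the marginal density and notes that it is neither necessary nor sufficient. Gerard, Rokkanen, and Rothe (2020) and Ishihara and Sawada (2020) obtain sufficiency from one-sided manipulation, and Hait (2026) obtains a related result from one-directional feedback. Recent tests (Bugni, Crippa, and Restrepo, 2026; Firmin, 2026) keep McCrary's null hypothesis. Within our contest model, we give an observable condition that is both necessary and sufficient for local randomization, with no restriction on direction.

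Second, we contribute to the study of cutoffs set by competition. The closest work is Kawai, Nakabayashi, Ortner, and Chassang (2023), who show that winning among close bids is as if random under competitive equilibrium. Chassang et al. (2022) show that a lack of close bids contradicts competition. Their arguments rest on incentives and allow richer asymmetry and dependence than ours. Our argument needs no optimization and measures the imbalance at each bandwidth. Abdulkadiroğlu et al. (2022) work with large markets and smooth score distributions. Eckles et al. (2025) obtain randomization from score noise with a known distribution. Our source of noise is the rival's score, whose distribution is unknown and may be singular.

Third, we contribute to inference. With a fixed cutoff, continuity alone permits no useful test (Kamat, 2018; Bertanha and Moreira, 2020), and honest intervals require a smoothness bound (Armstrong and Kolesár, 2018). For a constant effect on a bounded outcome, we show that our contests require no such bound.

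One ingredient is classical. That a bounded rate of near-ties implies a square-integrable density is a standard argument in geometric measure theory (see Peres and Solomyak, 1996). We adapt it in Theorem 3. The scaling exponent of near-ties is the correlation dimension of Grassberger and Procaccia (1983). To our knowledge, the divergence identity, the sharp bound in Proposition 1, and the equivalence in Theorem 2 are new.

## 2. Selection in close contests

A contest has a state $\Omega$, which determines the number of contestants $n$ and the number of prizes $k$. Throughout, $1\le k<n\le\bar n$ for a constant $\bar n$. Contestant $i$ has a *record* $Z_i$. It contains the final score $S_i\in\mathbb R$, the potential outcomes $Y_i(0)$ and $Y_i(1)$, and any other characteristics or actions. States and records take values in standard Borel spaces.

The $k$ highest scorers are treated, $D_i=1$, and we observe $Y_i=Y_i(D_i)$. Ties are broken by a real-valued attribute in the record, such as a lottery number, so the ranking is almost surely strict.

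**Assumption 1.** Given $\Omega$, the records $Z_1,\dots,Z_n$ are i.i.d.

The state is unobserved and unrestricted. It may contain the applicant pool, common shocks, and forecasts of the cutoff. The score may be an arbitrary function of the state and of the contestant's own traits and luck. Hence both *precise assignment* and *precise selection*, in the sense of Ishihara and Sawada (2020), are allowed in both directions. The assumption excludes collusion and reactions to a rival's realized score. Assumption 2 below relaxes the identical distributions.

Let $W$ and $L$ be the contestants ranked $k$ and $k+1$, and let $\Delta=S_W-S_L$. For $h>0$, define the population of close contests by
$$
dP_h=e^{-\Delta/h}\,dP/N(h),\qquad N(h)=E[e^{-\Delta/h}].
$$
Then (1) reads $\mu_h=E_h[\Delta]/h$. Let $P_h^W$ and $P_h^L$ be the laws of $(\Omega,Z_W)$ and $(\Omega,Z_L)$ under $P_h$. We measure selection by
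$$
J_h=\mathrm{KL}(P_h^W\|P_h^L)+\mathrm{KL}(P_h^L\|P_h^W),\qquad
\delta_h=\sup_{\mathcal A}|P_h^W(\mathcal A)-P_h^L(\mathcal A)|.
$$

**Theorem 1.** *Under Assumption 1, for every $h>0$,*
$$
J_h\le 2(1-\mu_h).
$$
*Equality holds if $n=2$ almost surely.*

*Proof.* Let $U_i$ be the probability, given $(\Omega,Z_i)$, that an independent rival ranks below $i$. Given $\Omega$, the $U_i$ are i.i.d. uniform and reproduce the ranking. Moreover, $S_i=q(U_i)$ almost surely, where $q$ is the conditional quantile function of the score. We suppress dependence on $\Omega$.

The conditional density of $(U_W,U_L)$ is $C\,a(u)b(v)1\{v<u\}$, where
$$
a(u)=(1-u)^{k-1},\qquad b(v)=v^{n-k-1},\qquad C=\frac{n!}{(k-1)!\,(n-k-1)!}.
$$
Define the following functions, all finite and positive on $(0,1)$:
$$
A(u)=\int_u^1 a\,e^{-q/h},\quad B(u)=\int_0^u b\,e^{q/h},\quad
p_W=C\,a\,e^{-q/h}B,\quad p_L=C\,b\,e^{q/h}A .
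$$
The ranking and the weight depend on the records only through the $U_i$. Therefore $P_h^W$ and $P_h^L$ have densities $p_W(U_1)/N(h)$ and $p_L(U_1)/N(h)$ with respect to the law of $(\Omega,Z_1)$. Their log likelihood ratio is
$$
\lambda=\log(p_W/p_L)=\log(B/A)+\log(a/b)-2q/h. \tag{2}
$$
The integrand of a Kullback–Leibler divergence has an integrable negative part, so $J_h=E_h[\lambda(U_W)-\lambda(U_L)]$. By (2),
$$
\lambda(U_W)-\lambda(U_L)=\mathcal E_1+\mathcal E_2-2\Delta/h-T, \tag{3}
$$
where
$$
\mathcal E_1=\log\frac{B(U_W)}{B(U_L)},\qquad \mathcal E_2=\log\frac{A(U_L)}{A(U_W)},
$$
$$
T=(n-k-1)\log\frac{U_W}{U_L}+(k-1)\log\frac{1-U_L}{1-U_W}\ \ge 0 .
$$

Under $P_h$, given $(\Omega,U_W)$, the variable $U_L$ has the continuous distribution function $B(\cdot)/B(U_W)$ on $(0,U_W)$. Thus $B(U_L)/B(U_W)$ is uniform, and $\mathcal E_1$ is standard exponential. Likewise, $U_W$ has survival function $A(\cdot)/A(U_L)$ given $(\Omega,U_L)$, so $\mathcal E_2$ is standard exponential. Taking expectations in (3) gives
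$$
J_h=2(1-\mu_h)-E_h[T]. \tag{4}
$$
Finally, $T=0$ when $n=2$. ∎

The proof explains why manipulation can be left unrestricted. Whatever the contestants do, $\mathcal E_1$ and $\mathcal E_2$ have the same known distribution. Since $U_W>U_L$, we have $J_h>0$, and therefore $0\le\mu_h<1$.

Theorem 1 bounds the imbalance of every covariate, observed or not.

**Corollary 1.** *Under Assumption 1, let $g(\Omega,Z)$ have finite standard deviation $\sigma_g$ under $(P_h^W+P_h^L)/2$. Then*
$$
\big|E_h[g(\Omega,Z_W)-g(\Omega,Z_L)]\big|\le\sigma_g\sqrt{2(1-\mu_h)} .
$$

*Proof.* Center $g$, and let $p$ and $p'$ be the two densities. By the Cauchy–Schwarz inequality, the squared difference is at most $2\sigma_g^2\int(p-p')^2/(p+p')$. This is at most $\sigma_g^2J_h$, because $2(p-p')^2/(p+p')\le(p-p')\log(p/p')$. ∎

Now consider the observable RD contrast and the average effect on close winners:
$$
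\theta_h=E_h[Y_W-Y_L],\qquad \tau_h=E_h[Y_W(1)-Y_W(0)].
$$
Their difference is $E_h[Y_W(0)-Y_L(0)]$. For outcomes in $[0,1]$, its largest possible absolute value is $\delta_h$.

**Proposition 1.** *Under Assumption 1, $\delta_h\le\frac12\sqrt{1-\mu_h^2}$. Hence, for outcomes in $[0,1]$,*
$$
|\theta_h-\tau_h|\le\tfrac12\sqrt{1-\mu_h^2}.
$$
*For every $h>0$ and every value of $\mu_h$ in $[0,1)$, some two-contestant design attains equality.*

See Appendix A for the proof. In the least favorable design, a fraction of the contestants bunch exactly at one score.

## 3. Manipulation-robust contests

Pick one of $W$ and $L$ by a fair coin and call that contestant $I$. The running variable is $R=\Delta$ if $I=W$ and $R=-\Delta$ if $I=L$. Its law is symmetric, so it can never show a jump at the cutoff of zero. The next example shows that identification can still fail, even though no contestant knows the cutoff.

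**Example 1.** Two applicants race to submit at an opening time. Applicant $i$ is late by $\sigma V_i$, so $S_i=-\sigma V_i$, where the $V_i$ are independent uniforms. The state $\sigma$ has density $\gamma\sigma^{\gamma-1}$ on $(0,1)$, for any fixed $\gamma\in(0,1)$. A small $\sigma$ means that both applicants have precise control.

Let the $Y_i(1)$ be uniforms independent of everything above and of each other. Compare two designs:
$$
\text{(I)}\quad Y_i(0)=Y_i(1);\qquad\qquad
\text{(II)}\quad Y_i(0)=\frac{\sigma^{\gamma-2}-1}{|S_i|^{\gamma-2}-1}.
$$
Given both scores, $\sigma$ has density proportional to $\sigma^{\gamma-3}$ on $(|S_L|,1)$. In (II), $Y_L(0)$ is the corresponding survival function evaluated at $\sigma$, so it is uniform and independent of the scores. The two designs thus generate the same distribution of scores and observed outcomes.

The effect is zero in (I). To find it in (II), note that $(\Delta,V_W,V_L)$ has density
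$$
2\gamma\, r^{\gamma-1}(v_L-v_W)^{-\gamma}\,1\{v_L-v_W>r\}.
$$
Condition on $\Delta=r$ and let $r\to0$. The law of $(V_W,V_L)$ converges to the density proportional to $(v_L-v_W)^{-\gamma}$ on $\{0<v_W<v_L<1\}$, and $\sigma\to0$ in probability. Under this limiting law, the mean of $Y_W(0)$ becomes $E[V_W^{2-\gamma}]<E[V_L^{2-\gamma}]=1/2$. The effect on close winners therefore has a positive limit in (II), and it is not identified.

In Example 1, the margin density diverges like $r^{\gamma-1}$ and $\mu_h\to\gamma<1$. Our main result is that a failure of randomization always leaves such a trace in the margins.

We call the design *locally randomized* if $\delta_h\to0$ as $h\to0$. Equivalently, the RD bias vanishes uniformly over all outcomes in $[0,1]$. Also,
$$
E_h\big|P_h(D_I=1\mid\Omega,Z_I)-\tfrac12\big|=\delta_h/2 ,
$$
so local randomization means that a close contest becomes a fair coin toss, given everything about the contestant and the state.

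**Theorem 2.** *Under Assumption 1, the following are equivalent.*

1. *The design is locally randomized.*
2. *$J_h\to0$ as $h\to0$.*
3. *$\mu_h\to1$ as $h\to0$.*
4. *For every $t>0$, $P(\Delta\le tr)/P(\Delta\le r)\to t$ as $r\to0$.*

See Appendix A for the proof. Condition 4 says that shrinking a narrow window shrinks the number of close contests in proportion. When it holds, $\theta_h-\tau_h\to0$ for all bounded outcomes, so $\lim_{h\to0}\tau_h$ is identified whenever it exists.

The necessity concerns local randomization. A particular outcome may be balanced when the condition fails, as in design (I). Example 1 shows that non-identification can occur for every exponent $\gamma<1$.

A bounded density gives the usual pointwise continuity condition, and it does so for unequal rivals as well.

**Assumption 2.** Given $\Omega$, the records are independent. There is a constant $\Lambda<\infty$ such that the conditional score laws satisfy $F_i\le\Lambda F_j$, as measures, for all $i$ and $j$.

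Assumption 1 implies Assumption 2 with $\Lambda=1$. The constant need not be known.

**Theorem 3.** *Suppose that Assumption 2 holds and*
$$
\liminf_{r\downarrow0}P(\Delta\le r)/r<\infty. \tag{5}
$$
*Then $R$ has a density $f_R$ that is positive and continuous at zero, and a version of the law of $(\Omega,Z_I)$ given $R=r$ is continuous at zero in total variation. Hence, for bounded outcomes,*
$$
E[Y_I(1)-Y_I(0)\mid R=0]=\lim_{r\downarrow0}E[Y_I\mid R=r]-\lim_{r\uparrow0}E[Y_I\mid R=r].
$$
*Under Assumption 1, moreover, $f_R(r)\le f_R(0)$ for all $r$.*

See Appendix B for the proof.

**Remark 1.** Figure 2 of Ishihara and Sawada (2020) displays two undetected failures: a bunch on both sides of the cutoff, and a notch on both sides. Theorem 3 resolves both for contests that satisfy Assumption 1. A two-sided bunch of finite height does not harm identification. A two-sided notch cannot occur, so observing one refutes the assumption.

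## 4. Discussion for empirical practice

### 4.1 Inference without a smoothness bound

A study of close contests can report $\mu_h$ next to its estimate of $\theta_h$. With bounded outcomes, both are ratios of means of bounded observed variables. Proposition 1 turns any joint confidence region for them into an interval for $\tau_h$, with unrestricted effect heterogeneity. This interval can be wide, because sampling error in $\mu_h$ enters through a square root.

A constant effect allows much more precision. Suppose that we observe all scores, treatments, and outcomes in $G\ge2$ i.i.d. contests, and that
$$
Y_i(1)=Y_i(0)+\tau,\qquad |Y_i(0)|\le1,\qquad |\tau|\le\bar\tau, \tag{6}
$$
with $\bar\tau$ known. Define
$$
\kappa(x)=\frac{1-3x^2}{(1+x^2)^3},\qquad \psi(x)=\frac{3x-x^3}{(1+x^2)^3},
$$
and let $\kappa_{ij}$ and $\psi_{ij}$ be their values at $(S_i-S_j)/h$. For a candidate effect $t$, put $\tilde Y_i=Y_i-tD_i$ and compute, in each contest,
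$$
X^\pm(t)=\sum_{i\ne j}\big\{\kappa_{ij}(1+\tilde Y_i\tilde Y_j)\pm\psi_{ij}(\tilde Y_i-\tilde Y_j)\big\}.
$$
The $\psi$ term compares contestants with nearby scores. The $\kappa$ term measures excess near-ties, and it estimates a bound on the bias of that comparison.

Let $\bar X^\pm(t)$ and $\hat\sigma^\pm(t)$ be the sample mean and sample standard deviation across contests, and let $\ell=\log(4/\alpha)$. Let $\mathcal C$ be the set of $t\in[-\bar\tau,\bar\tau]$ such that, for both signs,
$$
\bar X^\pm(t)+\hat\sigma^\pm(t)\sqrt{2\ell/G}+10\bar n^2\ell/(G-1)\ge0 .
$$

**Theorem 4.** *Suppose that Assumption 1 and (6) hold.*

*(a) For all $G\ge2$, $h>0$, and $\alpha\in(0,1)$, we have $P(\tau\in\mathcal C)\ge1-\alpha$.*

*(b) Suppose also that the score has a conditional density $f_\Omega$, and let $m_\Omega(s)=E[Y_i(0)\mid\Omega,S_i=s]$. Assume that $f_\Omega$ and $f_\Omega m_\Omega$ lie in the Sobolev space $H^1(\mathbb R)$, with finite expected squared norms. If $h=G^{-1/5}$ and $\alpha$ is fixed, then*
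$$
\sup_{t\in\mathcal C}|t-\tau|=O_P(G^{-2/5}).
$$

See Appendix A for the proof. Part (a) holds even when local randomization fails, so no pretest is needed. In particular, it gives a finite-sample test of no effect. Part (b) gives the familiar rate of local linear RD estimation, although $\mathcal C$ uses no smoothness constant.

### 4.2 A fixed cutoff with two markers

The same diagnostic applies to an examination that is marked twice. Let $\Omega$ now be the candidate's type, including the script and the potential outcomes. Two markers are drawn independently from a pool and do not see each other's marks. Some may push scripts just above the pass mark, and others just below.

**Corollary 2.** *Let $S_1$ and $S_2$ be i.i.d. given $\Omega$, let $Y(0)$ and $Y(1)$ be bounded functions of $\Omega$, and let the running variable be $S_1+S_2$. Suppose that (5) holds for $\Delta=|S_1-S_2|$. Then $S_1+S_2$ has a continuous density, and $E[Y(d)\mid S_1+S_2=r]$ is continuous wherever that density is positive.*

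*Proof.* Step 1 of Appendix B, with $n=2$, shows that each mark has a conditional density $f_\Omega$ with $E\|f_\Omega\|_2^2<\infty$. The conditional density of the sum is $f_\Omega*f_\Omega$, which is continuous and bounded by $\|f_\Omega\|_2^2$. Dominated convergence completes the proof. ∎

Thus the disagreement between the markers can certify the imprecise control that Lee (2008) assumes.

### 4.3 When the assumption fails

Independence must be argued from the institution. It is plausible when scores are sealed and rivals are anonymous. A first-come quota, as in Pinotti (2017), is a candidate if applicants submit separately. It is doubtful if one intermediary submits for many of them.

A rerun demanded by the loser reacts to both scores and is not covered. This is the situation in the union elections discussed by Ishihara and Sawada (2020). No diagnostic based on margins can dispense with an assumption of this kind. A referee who swaps two close scores in favor of the abler contestant leaves every margin unchanged.

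Assumption 1 is nevertheless refutable. It is contradicted by $\mu_h>1$, by a notch at zero, or by an observed covariate that violates Corollary 1.

## 5. Conclusion

Two-sided manipulation defeats the density test, but in contests the density still carries the needed information. For conditionally i.i.d. rivals in contests of bounded size, one statistic of the margin bounds all selection between the last winner and the first loser. It measures that selection exactly when there are two rivals, and it tends to one exactly when the design is locally randomized.

Three limitations remain. The finite-bandwidth bounds use exponential weights and the marginal pair, so they do not cover a wide-window regression within one large contest. For unequal rivals we prove identification but no finite-bandwidth bound. Finally, the rate in Theorem 4 requires a constant effect, and the best rate under heterogeneous effects is open.

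## Appendix A. Proofs under Assumption 1

Fix $\Omega$ and $h$, and use the notation from the proof of Theorem 1. Define
$$
H(u)=C\,A(u)B(u)=E\big[e^{-\Delta/h}1\{U_L<u<U_W\}\mid\Omega\big].
$$
This function is positive on $(0,1)$, absolutely continuous, and tends to zero at both ends. Almost everywhere,
$$
H'=p_L-p_W,\qquad H\cdot\{\log(B/A)\}'=p_W+p_L,\qquad p_Wp_L=C\,ab\,H. \tag{A1}
$$
For nondecreasing $\varphi$, Fubini's theorem gives
$$
\int_0^1 H\,d\varphi=E\big[e^{-\Delta/h}\{\varphi(U_W)-\varphi(U_L)\}\mid\Omega\big]. \tag{A2}
$$
Put $\nu=\int p_W=\int p_L$ and $\varepsilon=\frac12\int|p_W-p_L|$. Then $0<H\le\varepsilon$. Averaging over $\Omega$ gives $E[\nu]=N(h)$ and $E[\varepsilon]=N(h)\delta_h$.

### Proof of Proposition 1

*The bound.* Take $x>y\ge0$ with $x^2-y^2=1/4$. Write
$$
z=\tanh(\lambda/2)=\frac{p_W-p_L}{p_W+p_L},\qquad
\Phi(\lambda)=\frac{z(2x-|z|)}{1-z^2}.
$$
The function $\Phi$ is continuously differentiable and has the sign of $\lambda$. Differentiating in $\lambda$ gives
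$$
\Phi'=\frac{x(1+z^2)-|z|}{1-z^2}\ge y,\qquad \Phi'-z\Phi=x-|z|.
$$
The inequality holds because $(x+y)z^2-|z|+(x-y)$ is a quadratic in $|z|$ with zero discriminant.

By (2), $\lambda$ is the sum of the locally absolutely continuous function $\log(B/A)$ and the nonincreasing functions $\log(a/b)$ and $-2q/h$. Apply the chain rule for functions of bounded variation. At a jump of $q$, $\Phi'$ is replaced by its average over the jump, which is also at least $y$. Hence, as measures,
$$
d\Phi(\lambda)\le\Phi'(\lambda)\,d\log(B/A)-(2y/h)\,dq .
$$
Together with (A1), this gives
$$
d\{H\Phi(\lambda)\}\le\big\{x(p_W+p_L)-|p_W-p_L|\big\}\,du-(2y/h)\,H\,dq. \tag{A3}
$$

Since $H$ is positive and vanishes at both ends, there are continuity points of $q$ arbitrarily near $0$ with $\lambda<0$, and arbitrarily near $1$ with $\lambda>0$. Between two such points, the left side of (A3) has a positive integral. Letting the points approach the ends yields
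$$
\varepsilon\le x\nu-(y/h)\int H\,dq .
$$
Average over $\Omega$ and use (A2) to obtain $\delta_h\le x-y\mu_h$. The choice $x=1/(2\sqrt{1-\mu_h^2})$ and $y=\mu_hx$ proves the bound.

*Equality.* By rescaling, take $h=1$. Let $n=2$ and $\rho\in(0,1]$. The score is $0$ with probability $\rho^2$, and otherwise has density $(\rho/2)e^{-\rho|s|}$. Direct integration shows that, at a score $s\neq0$,
$$
p_W+p_L=2\rho e^{-\rho|s|},\qquad p_W-p_L=2\rho^2\,\mathrm{sgn}(s)\,e^{-\rho|s|}.
$$
Across the quantiles of the atom, the sum equals $2\rho$ and the difference rises linearly from $-2\rho^2$ to $2\rho^2$. Since $H=p_Wp_L/2$,
$$
\nu=\frac{\rho(1+\rho^2)}2,\qquad \varepsilon=\frac{\rho^2}2,\qquad \int H\,dq=\frac{\rho(1-\rho^2)}2 .
$$
Thus $\mu_1=(1-\rho^2)/(1+\rho^2)$, which ranges over $[0,1)$, and $\delta_1=\rho/(1+\rho^2)=\frac12\sqrt{1-\mu_1^2}$. The outcome $Y_i(0)=1\{U_i>1/2\}$ attains this bias. ∎

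### Proof of Theorem 2

Theorem 1 gives $3\Rightarrow2$, and Pinsker's inequality gives $2\Rightarrow1$.

*Proof of $1\Rightarrow3$.* By (4), it suffices to show that $J_h\to0$ and $E_h[T]\to0$.

For the first claim, note that
$$
E_h|\tanh\{\lambda(U_W)/2\}|+E_h|\tanh\{\lambda(U_L)/2\}|=2\delta_h\to0 .
$$
Hence $\lambda(U_W)-\lambda(U_L)\to0$ in $P_h$-probability. By (3), its positive part is at most $\mathcal E_1+\mathcal E_2$, whose second moment is at most $8$. Uniform integrability gives $\limsup J_h\le0$, so $J_h\to0$.

For the second claim, we show that for every $K>1$,
$$
\int_0^1\frac{H(u)}u\,du\le(3+\log K)\,\varepsilon+2^{\bar n/2}\,\nu/K. \tag{A4}
$$
Put $j=n-k\ge1$ and $u_0=(\varepsilon/C)^{1/(j+1)}\in(0,1)$. Since $q$ is nondecreasing, $B(u)\le e^{q(u)/h}u^j$. Therefore $H(u)\le u\,p_L(u)$ and $p_W(u)\le Cu^j$. We cover $(0,1)$ by four ranges.

- On $(0,u_0]$, the integral is at most $\int_0^{u_0}p_L=H(u_0)+\int_0^{u_0}p_W\le2\varepsilon$.
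- On $[u_0,Ku_0]\cap(0,1)$, it is at most $\varepsilon\log K$.
- On $[1/2,1)$, it is at most $\varepsilon$.
- On $[Ku_0,1/2]$, we have $C\,ab\,u^2\ge2^{-\bar n}Cu^{j+1}\ge2^{-\bar n}K^2\varepsilon$. By (A1) and $H\le\varepsilon$,
$$
\frac Hu\le\sqrt{\frac{\varepsilon\,p_Wp_L}{C\,ab\,u^2}}\le\frac{2^{\bar n/2}}K\cdot\frac{p_W+p_L}2 .
$$

Summing these bounds proves (A4). Reversing the ranking gives the same bound for $\int H(u)/(1-u)\,du$. Now apply (A2) to $\varphi(u)=\log u$ and to $\varphi(u)=-\log(1-u)$. This yields
$$
E_h[T]\le\bar n\big\{(3+\log K)\,\delta_h+2^{\bar n/2}/K\big\}.
$$
Let $h\to0$ and then $K\to\infty$.

*Proof of $3\Leftrightarrow4$.* Karamata's theorem (Feller, 1971, Section XIII.5) states that a distribution function on $[0,\infty)$ varies regularly at zero with index $1$ if and only if its Laplace transform varies regularly at infinity with index $-1$. Condition 4 is therefore equivalent to
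$$
N(th)/N(h)\to t\quad\text{as }h\to0,\text{ for every }t>0. \tag{A5}
$$
Since $\mu_h=hN'(h)/N(h)$, condition 3 implies (A5) by integration. Conversely, the functions $t\mapsto\log\{N(h/t)/N(h)\}$ are convex. Under (A5) they converge pointwise to $-\log t$. Their derivatives at $t=1$, which equal $-\mu_h$, therefore converge to $-1$. ∎

### Proof of Theorem 4

*Part (a).* Let $\Psi(x)=\kappa(x)+\mathrm i\psi(x)=(1-\mathrm ix)^{-3}$. Then
$$
\Psi(x/h)=\frac{h^3}2\int_0^\infty\xi^2e^{-h\xi}e^{\mathrm i\xi x}\,d\xi,\qquad
X^\pm(t)=\mathrm{Re}\sum_{i\ne j}\Psi_{ij}(1\mp\mathrm i\tilde Y_i)(1\pm\mathrm i\tilde Y_j).
$$
At $t=\tau$ we have $\tilde Y_i=Y_i(0)$. Assumption 1 therefore gives
$$
E[X^\pm(\tau)]=E\left[\frac{n(n-1)h^3}2\int_0^\infty\xi^2e^{-h\xi}\Big|E\big[(1\mp\mathrm iY_1(0))e^{\mathrm i\xi S_1}\mid\Omega\big]\Big|^2d\xi\right]\ge0. \tag{A6}
$$
Also $|X^\pm(\tau)|\le2\bar n^2$.

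Theorem 4 of Maurer and Pontil (2009) concerns $G$ i.i.d. variables in an interval of length $M$. It states that, with probability at least $1-\alpha/2$, their expectation is at most
$$
\bar X+\hat\sigma\sqrt{2\ell/G}+7M\ell/\{3(G-1)\}.
$$
Apply it to each sign with $M=4\bar n^2$, and take a union bound.

*Part (b).* By (A6) and Plancherel's theorem, $E[X^\pm(\tau)]=O(h^3)$. Put $\eta=\tau-t$, so that $\tilde Y_i=Y_i(0)+\eta D_i$. Then
$$
X^\pm(t)=X^\pm(\tau)+\sum_{i\ne j}\big\{\pm\eta\,\psi_{ij}(D_i-D_j)+2\eta\,\kappa_{ij}D_iY_j(0)+\eta^2\kappa_{ij}D_iD_j\big\}. \tag{A7}
$$
For $\zeta\in\{D_1-D_2,\ D_1Y_2(0),\ D_1D_2\}$, define
$$
g_\zeta(r)=E\Big[n(n-1)\int E[\zeta\mid\Omega,S_1=s,S_2=s-r]\,f_\Omega(s)f_\Omega(s-r)\,ds\Big].
$$
The inner expectation is a bounded function of the score distribution, multiplied by $m_\Omega(s-r)$ in the second case. That bounded function has one-sided limits at $r=0$, because the other scores have no atoms. Translation is continuous in $L^2$, and $E\|f_\Omega\|_2^2<\infty$. Hence each $g_\zeta$ is bounded and has one-sided limits at zero.

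For $\zeta=D_1-D_2$, the right and left limits are $g_0$ and $-g_0$, where
$$
g_0=E\Big[n(n-1)\int w(s)f_\Omega(s)^2\,ds\Big]>0 .
$$
Here $w(s)$ is the conditional probability that exactly $k-1$ of the other $n-2$ scores exceed $s$.

The function $\kappa$ is even, $\psi$ is odd, and $\int_0^\infty\Psi=\mathrm i/2$. By dominated convergence, $h\int\kappa(x)g_\zeta(hx)\,dx=o(h)$ for each $\zeta$, and $h\int\psi(x)g_{D_1-D_2}(hx)\,dx=hg_0+o(h)$. Thus, uniformly in $|t|\le\bar\tau$,
$$
E[X^\pm(t)]=O(h^3)\pm\eta\,hg_0+|\eta|\,o(h).
$$

Each coefficient of the quadratic (A7) is bounded by a constant times $\sum_{i\ne j}|\Psi_{ij}|$. Its second moment is $O(h)$, because $S_1-S_2$ has a density bounded by $E\|f_\Omega\|_2^2$. Consequently, uniformly in $t$,
$$
\bar X^\pm(t)-E[X^\pm(t)]=O_P(\sqrt{h/G}),\qquad \hat\sigma^\pm(t)=O_P(\sqrt h).
$$
For $t\in\mathcal C$, use the inequality whose sign is opposite to that of $\eta$. It gives
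$$
|\eta|\,h\{g_0-o(1)\}\le O(h^3)+O_P(\sqrt{h/G})+O(1/G)=O_P(G^{-3/5}),
$$
uniformly over $\mathcal C$. Dividing by $h=G^{-1/5}$ finishes the proof. ∎

## Appendix B. General case: proof of Theorem 3

*Step 1: square-integrable densities.* Under Assumption 2, an atom of one $F_i$ is an atom of all of them. If that happened with positive probability, then $P(\Delta=0)>0$, contradicting (5). So all $F_i$ are almost surely atomless.

For $i\ne j$, let $w_{ij}(s,t)$ be the conditional probability that exactly $k-1$ of the other scores exceed $\max(s,t)$ and the rest lie below $\min(s,t)$. This function is continuous, $w_{ij}=w_{ji}$, and
$$
w_{ij}(s,t)\le\min\{w_{ij}(s,s),\,w_{ij}(t,t)\}. \tag{B1}
$$
The laws $F_l$ have the same null sets. Hence, for $F_i$-almost every $s$, we have $0<F_l(s)<1$ for all $l$, and so $w_{ij}(s,s)>0$. Moreover,
$$
P(\Delta\le r)=E\sum_{i<j}\iint_{|s-t|\le r}w_{ij}(s,t)\,dF_j(t)\,dF_i(s).
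$$

The symmetric derivative $F_j'(s)=\lim_{r\downarrow0}F_j([s-r,s+r])/(2r)$ exists in $[0,\infty]$ for $F_j$-almost every $s$. It equals the density on the absolutely continuous part and $+\infty$ on the singular part (Rudin, 1987, Theorems 7.14 and 7.15). Fatou's lemma and (5) give
$$
E\sum_{i<j}\int w_{ij}(s,s)\,F_j'(s)\,dF_i(s)<\infty .
$$
Since $F_j\le\Lambda F_i$, the singular parts vanish, and every $F_i$ has a density $f_i$. Put $\phi_{ij}(s)=\sqrt{w_{ij}(s,s)}\,f_i(s)$. Because $f_i\le\Lambda f_j$ for all $i$ and $j$,
$$
E\sum_{i\ne j}\|\phi_{ij}\|_2^2<\infty. \tag{B2}
$$

*Step 2: continuity.* Given $\Omega$, consider the event that $I=i$ and the other marginal contestant is $j$. On this event, $(S_I,R)$ has the joint density
$$
\pi_{ij}(s,r)=\tfrac12w_{ij}(s,s-r)f_i(s)f_j(s-r)=\tfrac12\chi_{ij}(s,r)\,\phi_{ij}(s)\,\phi_{ji}(s-r),
$$
where $\chi_{ij}(s,r)=w_{ij}(s,s-r)/\sqrt{w_{ij}(s,s)\,w_{ij}(s-r,s-r)}$ and $0/0=0$. By (B1), $0\le\chi_{ij}\le1$. By continuity, $\chi_{ij}(s,r)\to1$ as $r\to0$ wherever $\phi_{ij}(s)>0$. Therefore
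$$
2\int|\pi_{ij}(s,r)-\pi_{ij}(s,0)|\,ds
\le\|\phi_{ij}\|_2\,\|\phi_{ji}(\cdot-r)-\phi_{ji}\|_2+\int(1-\chi_{ij})\,\phi_{ij}\phi_{ji}\ \longrightarrow\ 0 .
$$
By (B2) and dominated convergence, this persists after summing over $i\ne j$ and averaging over $\Omega$.

It follows that $f_R(r)=E\sum_{i\ne j}\int\pi_{ij}(s,r)\,ds$ is continuous and positive at zero. It also follows that the law of $(\Omega,I,S_I)$ given $R=r$ is continuous at zero in total variation. By conditional independence, the law of $Z_I$ given $(\Omega,I=i,S_I=s,R=r)$ is that of $Z_i$ given $(\Omega,S_i=s)$, which does not depend on $r$. The continuity therefore extends to $(\Omega,Z_I)$, and the identification formula follows.

*Step 3: the peak.* Under Assumption 1, $\phi_{ij}=\phi_{ji}$. The Cauchy–Schwarz inequality gives
$$
f_R(r)\le\tfrac12E\sum_{i\ne j}\|\phi_{ij}\|_2^2=f_R(0). \qquad ∎
$$
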